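\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage{xspace}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}
\usepackage{hyperref}

\title{Tight Access and Reordering Coefficients\\ for Online Min-Sum Set Cover}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{observation}[theorem]{Observation}

\newcommand{\OPT}{\textnormal{\textsc{Opt}}\xspace}
\newcommand{\OFF}{\textnormal{\textsc{Off}}\xspace}
\newcommand{\ALG}{\textnormal{\textsc{Alg}}\xspace}
\newcommand{\FRAC}{\textnormal{\textsc{Frac}}\xspace}
\newcommand{\PAD}{\textnormal{\textsc{Pad}}\xspace}
\newcommand{\promote}{\textnormal{\textsc{promote}}}
\newcommand{\demote}{\textnormal{\textsc{demote}}}
\newcommand{\acc}{\mathrm{acc}}
\newcommand{\mov}{\mathrm{mov}}
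\newcommand{\lev}{\mathrm{lev}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\maketitle

\begin{abstract}
In online Min-Sum Set Cover, a list of $n$ elements serves a stream of sets of
size at most $r$. Each set costs the position of its earliest member (access
cost), and each swap of adjacent elements costs one (reordering cost).
Bienkowski and Mucha gave a randomized algorithm that pays $O(r^2)$ times the
cost of the best dynamic offline solution. Basiak, Bienkowski and Tatarczuk
later obtained this ratio deterministically.

We show that the factor $r^2$ needs to multiply only the offline reordering
cost, and we determine the exact constant that must multiply the offline access
cost. Up to an additive term, our polynomial-time randomized algorithm pays at
most $(2r/(r+1))^2+\eps$ times the access cost plus $O(r^2/\eps^5)$ times the
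reordering cost of any dynamic offline solution. Both coefficients are tight,
even with unlimited computation. Lowering the first one below $(2r/(r+1))^2$
forces the second one to grow with $n$, and the second one is $\Omega(r^2)$ for
every constant value of the first. We also obtain the coefficients $4+\eps$ and
$O(\log^2 n/\eps^5)$ for sets of any size, and the optimal coefficients $O(r)$
and $O(r^2)$ for deterministic algorithms.
\end{abstract}

\section{Introduction}

A service that displays a ranked list, such as a shop or a news site, wants
every visitor to find something of interest near the top. Interests change, so
the ranking has to follow them, and changing the ranking has a price as well.
When interests drift slowly, a good solution spends nearly all of its cost on
serving visitors and very little on reordering.

The Min-Sum Set Cover (MSSC) problem describes a visitor by the set of elements
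that would satisfy them, and charges the position of the earliest such element.
For a single list computed offline, the best polynomial-time approximation
factor is $4$ unless $\mathsf{P}=\mathsf{NP}$~\cite{FLT04}.

We consider the online version of Fotakis et al.~\cite{FKKSV20}. Sets arrive one
at a time. After paying for a set, the algorithm may rearrange its list at unit
cost per swap of adjacent elements. We ask how its total cost depends on each of
the two components of the offline cost.

\subsection{Competitive ratio}

For a solution $A$ on a given input, let $\acc(A)$ and $\mov(A)$ be its total
access and reordering costs. We write $A$ also for their sum. An online
algorithm \ALG is \emph{$(a,b)$-competitive} if
\[
  \E[\ALG]\le a\cdot\acc(\OFF)+b\cdot\mov(\OFF)+\xi
\]
for every input and every offline solution \OFF. The solution \OFF may change
its list over time. The term $\xi$ may depend on $n$ and $r$, but not on the
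requests. The adversary is oblivious.

An algorithm is $c$-competitive against the dynamic optimum \OPT exactly when it
is $(c,c)$-competitive. An $(a,b)$-competitive algorithm is also $a$-competitive
against the best static list. Guarantees that weigh the offline service and
movement costs differently have been studied for task systems and
paging~\cite{BB00,BBK99,BBN10}.

\subsection{Previous and our results}

Let $r$ bound the size of the requested sets. Fotakis et al.~\cite{FKKSV20}
proved a ratio of $O(r^{3/2}\sqrt n)$ and a deterministic lower bound of
$\Omega(r)$. Bienkowski and Mucha~\cite{BM23} removed the dependence on $n$:
their main theorem gives a randomized ratio of $O(r^2)$ and a deterministic
ratio of $O(r^4)$. Basiak, Bienkowski and Tatarczuk~\cite{BBT23} improved the
latter to $O(r^2)$. These results apply the same factor to both parts of the
offline cost.

Throughout the paper, let
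\[
  \lambda_r=\frac{2r}{r+1},
  \qquad\text{so that}\qquad
  \lambda_1^2=1,\quad \lambda_2^2=\tfrac{16}{9},\quad
  \lambda_3^2=\tfrac94,\quad\text{and always }\lambda_r^2<4 .
\]
Our main result (Theorem~\ref{thm:main}) is an efficient randomized algorithm
that is
\[
  \bigl(\lambda_r^2+\eps,\ O(r^2/\eps^5)\bigr)\text{-competitive.}
\]
Thus the coefficient of the offline access cost drops from $O(r^2)$ to less than
$4+\eps$, while the other coefficient keeps its order. If \OPT spends a fraction
$\varphi$ of its cost on swaps, the resulting ratio is
$\lambda_r^2+\eps+O(\varphi r^2/\eps^5)$. Two variants of the algorithm are
listed in Table~\ref{tab:results}.

In Section~\ref{sec:lower} we show that neither coefficient can be improved
within bounds independent of $n$. If $a<\lambda_r^2$, then $b=\Omega(\log n)$
(Theorem~\ref{thm:lower-a}). For every constant $a$, we have $b=\Omega(r^2)$ on
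long lists (Theorem~\ref{thm:lower-b}). In particular, the single ratio $O(r^2)$
of~\cite{BM23} cannot be lowered as a function of $r$. These lower bounds use no
complexity assumption.

Our algorithms are given $r$ in advance, and their additive term is of order
$bn^2$. The algorithm of~\cite{BM23} does not need $r$, has no additive term,
and also tolerates adaptive-online adversaries.

The upper bound has two parts. Section~\ref{sec:fr} reduces MSSC to a fractional
problem, losing $\lambda_r^2$ on access and $O(r^2)$ on movement.
Section~\ref{sec:solve} solves the fractional problem with access coefficient
$1+\eps$ and very little movement. It uses multiplicative updates, whose usual
analysis charges a logarithm of an inverse weight for each offline move. We
avoid this factor by tying the weight of an element in a prefix to its weight in
a prefix twice as long, and by using a potential whose change under an offline
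swap depends only on ratios of weights.

\begin{table}[t]
\centering
\begin{tabular}{r|c|c|c}
 & & access coefficient $a$ & reordering coefficient $b$\\
\hline
\cite{BM23} & rand & $O(r^2)$ & $O(r^2)$\\
\cite{BM23} & det & $O(r^4)$ & $O(r^4)$\\
\cite{BBT23} & det & $O(r^2)$ & $O(r^2)$\\
\hline
Theorem~\ref{thm:main}(a) & rand & $\lambda_r^2+\eps$ & $O(r^2)$\\
Theorem~\ref{thm:main}(b) & rand & $4+\eps$ & $O(\log^2 n)$\\
Theorem~\ref{thm:main}(c) & det & $O(r)$ & $O(r^2)$\\
\hline
Lower bounds & rand & $\lambda_r^2$ & $\Omega(r^2)$\\
Lower bounds & det & $\Omega(r)$ \cite{FKKSV20} & $\Omega(r^2)$\\
\hline
\end{tabular}
\caption{Guarantees against dynamic solutions, for fixed $\eps$. Each lower
bound holds whenever the other coefficient is independent of $n$.}
\label{tab:results}
\end{table}

\subsection{Related work: static optimality}

Against a static list, treating all permutations as experts gives a randomized
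ratio of $1+\eps$ in exponential time~\cite{BB00,FKKSV20}. So the threshold
$\lambda_r^2$ appears only once the benchmark is allowed to move. The
deterministic static ratio is $\Theta(r)$~\cite{FKKSV20}, and the algorithm
of~\cite{BBT23} attains it efficiently.

For $r=1$, which is the list update problem~\cite{ST85}, Blum, Chawla and
Kalai~\cite{BCK03} combined static and dynamic guarantees in one algorithm. Such
a combination gives the smaller of the two bounds. An $(a,b)$ guarantee also
gives a ratio close to $a$ on slowly drifting inputs for which every static list
is poor.

\subsection{Other related work}

Fotakis et al.~\cite{FKNPS21} approximate the dynamic optimum offline within
$O(r^2)$ and $O(\log^2 n)$. From their work we take the idea of drawing one
random threshold per element and keeping it for the whole input. Transforming a
fractional schedule by a kernel before rounding is the method of Bansal, Batra,
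Farhadi and Tetali~\cite{BBFT21}, who obtained the offline factors $16/9$ for
$r=2$ and $4$ in general. Our kernels interpolate between theirs and are
truncated to control movement. Keeping multiplicative weights above a floor in
order to follow a moving benchmark goes back to Herbster and
Warmuth~\cite{HW98}.

Our first lower bound mixes copies of a gadget with weights $1/i^2$, as in the
hardness proof of Feige, Lov\'asz and Tetali~\cite{FLT04}. Gradually revealing a
planted cover is also the principle behind the recent lower bounds for online
set cover of Doron-Arad and Naor~\cite{DN26} and Levin~\cite{Lev26}, which use
different gadgets.

\subsection{Problem definition and notation}

Let $U$ be a set of $n\ge2$ elements. A list is a bijection
$\pi\colon U\to\{1,\dots,n\}$. An input consists of a list $\pi_0$ and nonempty
sets $R_1,\dots,R_m\subseteq U$ of size at most $r\le n$. In step $t$, a
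solution pays the access cost $\min_{e\in R_t}\pi_{t-1}(e)$. It then selects
$\pi_t$ and pays the number of pairs ordered differently by $\pi_{t-1}$ and
$\pi_t$, which is the number of adjacent swaps needed.

For $v\in\mathbb R^U$, let $v(R)=\sum_{e\in R}v(e)$ and
$\|v\|=\sum_{e\in U}|v(e)|$. Vectors are compared coordinatewise. We write
$y_+=\max\{y,0\}$, and $\log$ has base $2$. We fix an accuracy parameter
$\delta\le1/100$ whose inverse is a positive integer. Constants in $O(\cdot)$
are absolute.

\section{Fractional Ranking Problem}
\label{sec:fr}

\subsection{Problem definition}

A \emph{fractional list} is a sequence $x=(x_1,x_2,\dots)$ of vectors in
$[0,1]^U$ such that
\[
  x_k\le x_{k+1},\qquad x_k\equiv1\ \text{ for }k\ge n,\qquad
  \|x_k\|\le(1+\delta)k .
\]
One may read $x_k(e)$ as the part of $e$ stored in the first $k$ positions. In
the Fractional Ranking (FR) problem, an algorithm starts from a fractional list
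of its choice. On request $R$, it pays the access cost
\[
  z(x,R)=1+\sum_{k\ge1}\Bigl(1-\frac{x_k(R)}{1-\delta}\Bigr)_+ .
\]
It may then change $x$ to $x'$ at movement cost $\sum_k\|x_k-x'_k\|$.

\begin{theorem}
\label{thm:round}
Let \FRAC be a deterministic online algorithm for FR, and let
$L=\lceil\ln(2n/\delta)\rceil$. For each of the following bounds, there is an
online algorithm \ALG for MSSC that satisfies it on all inputs.
\begin{enumerate}
\item[(a)] $\E[\ALG]\le(\lambda_r^2+O(\delta))\cdot\acc(\FRAC)
  +O(r^2/\delta^2)\cdot\mov(\FRAC)+n^2$.
\item[(b)] $\E[\ALG]\le(4+O(\delta))\cdot\acc(\FRAC)
  +O(L^2/\delta^2)\cdot\mov(\FRAC)+n^2$.
\item[(c)] $\ALG\le O(r)\cdot\acc(\FRAC)+O(r^2)\cdot\mov(\FRAC)+O(rn^2)$, where
  \ALG is deterministic.
\end{enumerate}
\end{theorem}

\subsection{Sorting by levels}

All three algorithms derive from the state of \FRAC an integer level
$\lev(e)\ge0$ for each element. After each step, they sort the list by level,
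keeping the current order among elements of equal level. We analyze them as if
$\pi_0$ were already sorted. Correcting this costs at most $n^2$ in the first
step. Let $C_j=\{e:\lev(e)\le j\}$, and let primes denote values after a step.

\begin{lemma}
\label{lem:sort}
The reordering cost of a step is at most the number of triples $(j,g,h)$ with
$g\ne h$, $g\in C_j\triangle C'_j$ and $h\in C_{j+1}$.
\end{lemma}

\begin{proof}
Suppose that $f$ overtakes $e$. Then $\lev(e)\le\lev(f)$ and
$\lev'(f)<\lev'(e)$. Define $j\ge0$ by $j+1=\max\{\lev(f),\lev'(e)\}$, so that
both elements belong to $C_{j+1}$. If $\lev(f)=j+1$, then
$f\in C'_j\setminus C_j$. Otherwise $e\in C_j\setminus C'_j$. In both cases the
pair $\{e,f\}$ yields a triple.
\end{proof}

\subsection{Constructing randomized algorithms}

The two randomized algorithms differ only in a measure $\nu$ on $(0,1]$, called
the kernel, and in two associated numbers $\lambda$ and $\Lambda$.
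\begin{itemize}
\item For part (a), $\nu$ is $r$ times the distribution of
$\max\{V^{(r-1)/2},\delta/r\}$, where $V$ is uniform in $(0,1]$. We set
$\lambda=\lambda_r$ and $\Lambda=r$.
\item For part (b), $\nu$ has density $2/u$ on $[\delta/L,1]$ and an atom of
weight $L$ at $\delta/L$. We set $\lambda=2$ and $\Lambda=L$.
\end{itemize}
In both cases, $\nu$ is supported on $[\delta/\Lambda,1]$, has total weight at
least $1$, and satisfies
\begin{equation}
\label{eq:moments}
  \int u\,d\nu(u)\le\lambda+\delta,\qquad
  \int\frac{d\nu(u)}{u}\le\frac{3\Lambda^2}{\delta}.
\end{equation}

Given a fractional list $x$, let $\tilde x(0)=0$ and
$\tilde x(k)=x_k/(1-\delta)$ for integers $k\ge1$. Extend $\tilde x$ to real
arguments by linear interpolation. For $s\ge0$ and integers $j\ge0$, define
\[
  F(s)=\int\tilde x(us)\,d\nu(u),\qquad
  s_j=\delta(1+\delta)^j,\qquad
  F_j=\frac{1}{\delta s_j}\int_{s_j}^{s_{j+1}}F(s)\,ds .
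\]
The vector $F(s)$ is continuous and nondecreasing in $s$, so
$F(s_j)\le F_j\le F(s_{j+1})$. Since $\|\tilde x(s)\|\le(1+3\delta)s$, we get
\begin{equation}
\label{eq:mass}
  \|F_j\|\le(1+3\delta)(\lambda+\delta)\,s_{j+1}.
\end{equation}

At the start, \ALG draws independent thresholds $\alpha_e$, uniform in $(0,1]$.
At all times, $\lev(e)$ is the least $j$ with $\alpha_e\le F_j(e)$. This is well
defined, as $F_j\ge1$ once $s_j\ge n\Lambda/\delta$. The states of \FRAC do not
depend on the thresholds.

\subsection{Cost of randomized rounding}

Fix a state $x$ and a request $R$, and let $z=z(x,R)$. Let $\tau$ be the least
$s$ such that $\alpha_e\le F(s)(e)$ for some $e\in R$.

\begin{lemma}
\label{lem:tau}
$\E[\tau]\le\lambda\cdot(z-1/2)+\delta$.
\end{lemma}

\begin{proof}
The function $s\mapsto\min\{1,\tilde x(s)(R)\}$ is the distribution function of
a positive random variable $Y$. The function $(1-\tilde x(s)(R))_+$ is convex
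between consecutive integers, so the trapezoid rule bounds its integral from
above. This gives $\E[Y]\le z-1/2$.

Let $T(u)=\nu([u,\infty))$. Then
$F(s)(R)\ge\int\Pr[Y\le us]\,d\nu(u)=\E[T(Y/s)]$. For every convex nonincreasing
function $\psi\ge0$, Jensen's inequality and a change of variables yield
\begin{equation}
\label{eq:jensen}
  \int_0^\infty\psi\bigl(F(s)(R)\bigr)\,ds
  \le\E\int_0^\infty\psi\bigl(T(Y/s)\bigr)\,ds=\E[Y]\cdot J,
  \quad\text{where } J=\int_0^\infty\psi\bigl(T(1/s)\bigr)\,ds .
\end{equation}
We apply this to $\Pr[\tau>s]=\prod_{e\in R}(1-F(s)(e))_+$.

For part (a), let $\psi(y)=(1-y/r)_+^r$. As $|R|\le r$, the inequality of
arithmetic and geometric means gives $\Pr[\tau>s]\le\psi(F(s)(R))$. If $r=1$,
then $J=1=\lambda_1$. If $r\ge2$, then $T(1/s)\ge r(1-s^{-2/(r-1)})$ for
$s\ge1$, and hence
\[
  J\le1+\int_1^\infty s^{-2r/(r-1)}\,ds=1+\frac{r-1}{r+1}=\lambda_r .
\]

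For part (b), let $\psi(y)=(\exp(-y)-\exp(-L))_+$. Then
$\Pr[\tau>s]\le\psi(F(s)(R))+\exp(-L)$. We have $T(1/s)\ge2\ln s$ for
$1\le s\le L/\delta$, and $T(1/s)\ge L$ for larger $s$. Thus
$J\le1+\int_1^\infty s^{-2}ds=2$. Moreover, $T(1/2)>1$ implies $\tau\le2n$. So
the term $\exp(-L)$ adds at most $2n\exp(-L)\le\delta$ to $\E[\tau]$.

In both cases the lemma follows from~\eqref{eq:jensen}.
\end{proof}

\begin{lemma}
\label{lem:access}
The expected access cost of \ALG on $R$ is at most $(\lambda^2+O(\delta))\,z$.
\end{lemma}

\begin{proof}
Condition on the thresholds of the elements of $R$, and let $j$ be their lowest
level. Then $s_j\le\delta+(1+\delta)\tau$ and $F_j(R)\ge\min_{e\in R}\alpha_e$.
Only elements of $C_j\setminus R$ can precede all of $R$. So the conditional
expected access cost is at most
\[
  1+F_j(U\setminus R)\le1-\min_{e\in R}\alpha_e+\|F_j\| .
\]
The expectation of $1-\min_{e\in R}\alpha_e$ is at most
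$r/(r+1)=\lambda_r/2\le\lambda^2/2$. By~\eqref{eq:mass}, Lemma~\ref{lem:tau} and
$z\ge1$, the expectation of $\|F_j\|$ is at most
$\lambda^2(z-1/2)+O(\delta)\,z$. Adding the two bounds proves the lemma.
\end{proof}

\begin{lemma}
\label{lem:move}
When \FRAC changes $x$ to $x'$, the expected reordering cost of \ALG is
$O(\Lambda^2/\delta^2)\cdot\sum_k\|x_k-x'_k\|$.
\end{lemma}

\begin{proof}
Distinct elements have independent thresholds. By Lemma~\ref{lem:sort}, the
expected cost is therefore at most $\sum_j\|F_j-F'_j\|\cdot\|F_{j+1}\|$.
By~\eqref{eq:mass}, $\|F_{j+1}\|\le3s_j$, so this sum is at most
\[
  \frac3\delta\int_0^\infty\|F(s)-F'(s)\|\,ds
  \le\frac3\delta\int\frac{d\nu(u)}{u}\cdot
  \int_0^\infty\|\tilde x(s)-\tilde x'(s)\|\,ds .
\]
The last integral is at most $\sum_k\|x_k-x'_k\|/(1-\delta)$. Now
apply~\eqref{eq:moments}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:round}}

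\begin{proof}
Parts (a) and (b) follow by summing Lemmas~\ref{lem:access} and~\ref{lem:move}
over all steps.

For part (c), let $w=\lceil\log n\rceil$. For $0\le j\le w$, let $y_j$ be the
average of the vectors $x_k$ with $2^j\le k<2^{j+1}$. Then $y_j\le y_{j+1}$,
$y_w\equiv1$ and $\|y_j\|\le3\cdot2^j$. In each step,
$\sum_j2^j\|y_j-y'_j\|$ is at most the movement cost of \FRAC.

Initially, $C_j=\{e:y_j(e)\ge1/(4r)\}$. Later, $e$ enters $C_j$ when
$y_j(e)\ge1/(4r)$ and leaves it when $y_j(e)\le1/(8r)$. These sets remain nested
and $C_w=U$, so they define levels. Also, $|C_j|\le24r\cdot2^j$.

Let $z=z(x,R)$. By monotonicity, $z\ge k\cdot(1-x_k(R)/(1-\delta))$ for all $k$,
so $x_k(R)\ge1/4$ for $k\ge2z$. Take the least $j$ such that $2^j\ge2z$ or
$j=w$. Then $y_j(R)\ge1/4$, and so $R$ meets $C_j$. The access cost is at most
$|C_j|\le96rz$.

By Lemma~\ref{lem:sort}, each change of membership in $C_j$ costs $O(r2^j)$. The
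first changes of all pairs $(e,j)$ cost $O(rn^2)$ together. Between two
consecutive changes for one pair, $y_j(e)$ moves by at least $1/(8r)$. Hence the
remaining changes cost $O(r^2)\cdot\mov(\FRAC)$.
\end{proof}

\paragraph{Implementation.}
Move the weight of $\nu$ up to the nearest powers of $1/(1+\delta)$, and round
the resulting weights up to rationals by a factor of at most $1+\delta$. The
tails $T(u)$ do not decrease, and the bounds in~\eqref{eq:moments} grow by a
factor of at most $(1+\delta)^2$. So the theorem is unaffected. Suppose that all
states of \FRAC have a common denominator of polynomial length, as they will
below. Then so do all values $F_j(e)$ at the relevant levels, and the thresholds
need only this precision. The rounding then takes time polynomial in $n$ and
$1/\delta$ per step.

\section{Solving Fractional Ranking}
\label{sec:solve}

Our algorithm \textsc{Promote-And-Demote} (\PAD) has a step size
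$\theta\le\delta^2$ whose inverse is a positive integer. Let $D$ be the least
integer with $(1+\theta)^{-D}\le\delta^2$. For each element $e$ and each
$k\ge1$, the algorithm keeps an integer \emph{debt} $\ell_k(e)$ and sets
\[
  x_k(e)=(1+\theta)^{-\ell_k(e)} .
\]
The debts are \emph{valid} if $\ell_k(e)=0$ for $k\ge n$ and
\begin{equation}
\label{eq:valid}
  \ell_{k+1}(e)\le\ell_k(e)\le\ell_{2k}(e)+D\qquad\text{for all $k$ and $e$.}
\end{equation}
Initially, $\ell_k(e)=D\lceil\log(n/k)\rceil$ for $k<n$. These are the largest
valid debts, and they give $\|x_k\|\le k$.

To lower or raise a debt at index $k$ without breaking monotonicity, \PAD acts
on the appropriate end of the run of equal debts that contains $k$. It uses two
operations.
\begin{description}
\item[$\promote(e,k)$,] defined when $\ell_k(e)>0$. Let $j$ be the largest index
with $\ell_j(e)=\ell_k(e)$, and decrease $\ell_j(e)$ by one. Then, while $j$ is
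even and $\ell_{j/2}(e)>\ell_j(e)+D$, replace $j$ by $j/2$ and decrease
$\ell_j(e)$ by one.
\item[$\demote(e,k)$,] defined when $k<n$. Let $j$ be the smallest index with
$\ell_j(e)=\ell_k(e)$. If $\ell_j(e)<\ell_{2j}(e)+D$, increase $\ell_j(e)$ by
one. Otherwise do nothing, and call $e$ \emph{blocked}.
\end{description}

\begin{algorithm}[ht]
\caption{\textsc{Promote-And-Demote} on request $R$}
\label{alg:pad}
pay $z(x,R)$\;
\For{$k=1,\dots,n-1$}{
  \If{$x_k(R)<1-\delta$}{
    execute $\promote(e,k)$ for all $e\in R$ \tcp*{a boost at $k$}
  }
}
\While{$\|x_k\|>(1+\delta)k$ for some $k$}{
  let $k$ be the largest such index\;
  execute $\demote(e,k)$ for all $e\in U$ \tcp*{an eviction at $k$}
}
\end{algorithm}

Algorithm~\ref{alg:pad} describes one step. All its calls are legal: a boost at
$k$ has $x_k(e)<1$ for every $e\in R$, and $\|x_k\|=n\le k$ for $k\ge n$.

\subsection{Debt invariant}

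\begin{observation}
\label{obs:valid}
Both operations keep the debts valid.
\end{observation}

\begin{proof}
We omit the argument $e$. Operation $\demote$ raises the first debt of a run and
checks the upper bound in~\eqref{eq:valid} explicitly.

In $\promote$, decreasing $\ell_j$ can break only the upper bound on
$\ell_{j/2}$, and only by one. The loop repairs it. For monotonicity, it
suffices to show that each decreased index $j$ had $\ell_j>\ell_{j+1}$ before
the operation. This holds for the first index by its choice. If it holds for $j$
and the loop continues, then the old debts satisfy
$\ell_{j/2}=\ell_j+D>\ell_{j+2}+D\ge\ell_{j/2+1}$.
\end{proof}

\subsection{Termination}

Define the \emph{mass} of a state as $\sum_{k<n}\|x_k\|$. Boosts only increase
coordinates of $x$, and evictions only decrease them. The \emph{coverage} of a
boost at $k$ is the value of $x_k(R)$ just before it.

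\begin{lemma}
\label{lem:masschange}
A boost with coverage $c$ increases the mass by at most $(1+2\delta^2)\theta c$.
An eviction at $k$ decreases the mass by at least $\theta k$.
\end{lemma}

\begin{proof}
The first decrease in $\promote(e,k)$ adds $\theta x_k(e)$ to the mass. Each
further decrease concerns a debt larger by exactly $D$, so it adds at most
$\delta^2$ times as much as the previous one. We sum this geometric series, and
then sum over $e\in R$.

In an eviction at $k$, a blocked element satisfies
$x_k(e)=x_j(e)\le\delta^2x_{2j}(e)\le\delta^2x_{2k}(e)$. By the choice of $k$, we
have $\|x_{2k}\|\le2(1+\delta)k$. So the values $x_k(e)$ of the other elements
sum to at least $(1+\delta)(1-2\delta^2)k\ge(1+\theta)k$. Each of these elements
reduces the mass by $x_k(e)\cdot\theta/(1+\theta)$.
\end{proof}

The mass is at most $n^2$, so a step ends after at most $n^2/\theta$ evictions.
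At that point $x$ is a fractional list. All values $x_k(e)$ have the common
denominator $(1+1/\theta)^{D\lceil\log n\rceil}$. Hence a step takes time
polynomial in $n$ and $1/\theta$.

\subsection{Potential function}

Fix an offline solution \OFF for MSSC, and let $\pi^*$ be its current list. With
$K=1+1/\delta^2$, define
\[
  \Phi_e(p)=\sum_{k\ge p}\ell_k(e)+\delta^2\sum_{p\le k<Kp}\ell_k(e),
  \qquad
  \Phi=\sum_{e\in U}\Phi_e(\pi^*(e)).
\]
The first sum is the usual potential for multiplicative updates. The second sum
has little effect when debts change. Its role is to cancel the large term that
the first sum gains when \OFF moves $e$ forward.

We let \PAD finish each step before \OFF reorders its list.

\begin{observation}
\label{obs:potential}
Let $p$ be the access cost of \OFF on the current request. No boost increases
$\Phi$, and a boost at $k\ge p$ decreases $\Phi$ by at least $1$. An eviction at
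$k$ increases $\Phi$ by at most $(1+\delta^2)k$.
\end{observation}

\begin{proof}
Boosts only lower debts. A boost at $k\ge p$ lowers a debt of index at least $k$
for the element $e\in R$ with $\pi^*(e)=p$. An eviction at $k$ raises at most
one debt per element, and its index is at most $k$. It therefore affects the
terms of only the $k$ elements with $\pi^*(e)\le k$, each by at most
$1+\delta^2$.
\end{proof}

\subsection{Movement of OFF}

Let $\Gamma=2D\lceil\log(2K)\rceil=O(\log^2(1/\delta)/\theta)$.

\begin{lemma}
\label{lem:off}
A swap made by \OFF increases $\Phi$ by at most $\Gamma$. At all times,
$0\le\Phi\le\Gamma n^2$.
\end{lemma}

\begin{proof}
Since $\delta^2K=1+\delta^2$, we have
\[
  \Phi_e(p)-\Phi_e(p+1)
  =\delta^2\sum_{Kp\le k<K(p+1)}\bigl(\ell_p(e)-\ell_k(e)\bigr).
\]
Here $p\le k\le2Kp$. By~\eqref{eq:valid}, each of the $K$ differences lies
between $0$ and $D\lceil\log(2K)\rceil$. Thus
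$0\le\Phi_e(p)-\Phi_e(p+1)\le\Gamma$. A swap moves one element forward and one
backward, which gives the first claim. The second follows from $\Phi_e(n)=0$.
\end{proof}

\subsection{Amortized cost of PAD}

\begin{lemma}
\label{lem:pad}
Let $S=\acc(\OFF)+\Gamma\cdot(\mov(\OFF)+n^2)$. Then
\[
  \acc(\PAD)\le(1+7\delta)\cdot S
  \qquad\text{and}\qquad
  \mov(\PAD)\le(3\theta/\delta)\cdot S .
\]
\end{lemma}

\begin{proof}
Let $B$ be the number of boosts, and let $G$ be the sum of their coverages. Each
coverage is below $1-\delta$, so
\begin{equation}
\label{eq:gap}
  \delta B\le B-G .
\end{equation}
By Lemma~\ref{lem:masschange}, the boosts add mass at most
$(1+2\delta^2)\theta G\le\theta B$. The mass is smallest in the initial state,
so the evictions remove no more than the boosts add. Consequently,
$\mov(\PAD)\le2\theta B$, and the indexes of all evictions sum to at most
$(1+2\delta^2)G$.

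In a step where \OFF pays access cost $p$, at most $p-1$ boosts have an index
below $p$. So at least $B-(\acc(\OFF)-m)$ boosts decrease $\Phi$ by at least
one. By Observation~\ref{obs:potential} and Lemma~\ref{lem:off},
\[
  B-(\acc(\OFF)-m)\le(1+\delta^2)(1+2\delta^2)\,G+\Gamma\cdot(\mov(\OFF)+n^2).
\]
The first term on the right is at most $G+4\delta^2B$. With~\eqref{eq:gap}, this
gives
\begin{equation}
\label{eq:key}
  (1-4\delta)(B-G)\le S-m .
\end{equation}
The movement bound follows from \eqref{eq:gap}, \eqref{eq:key} and
$\mov(\PAD)\le2\theta B$.

For the access bound, consider the terms $(1-x_k(R)/(1-\delta))_+$ of $z(x,R)$.
First evaluate each of them at the moment when the for loop tests $k$. The term
is then $0$ if no boost follows, and at most $1-c$ if a boost with coverage $c$
follows. Over the whole input, these values sum to at most $B-G$.

The algorithm actually pays these terms at the start of the step. Only boosts
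occur in between, and each term is $2$-Lipschitz in $x_k(R)$. So the total
difference is at most twice the added mass, that is, at most
$2\theta B\le2\delta(B-G)$. By~\eqref{eq:key},
\[
  \acc(\PAD)\le m+(1+2\delta)(B-G)
  \le m+\frac{1+2\delta}{1-4\delta}\,(S-m)\le(1+7\delta)\,S . \qedhere
\]
\end{proof}

\subsection{Competitiveness}

It remains to choose the step size so that the movement cost is small even after
rounding.

\begin{theorem}
\label{thm:main}
Let $\eps\in(0,1)$. For each of the following bounds, there is an online
algorithm for MSSC that satisfies it for every input and every offline solution
\OFF. Its time per request is polynomial in $n$ and $1/\eps$.
\begin{enumerate}
\item[(a)] $\E[\ALG]\le(\lambda_r^2+\eps)\cdot\acc(\OFF)
  +O(r^2/\eps^5)\cdot(\mov(\OFF)+n^2)$.
\item[(b)] $\E[\ALG]\le(4+\eps)\cdot\acc(\OFF)
  +O(\log^2n/\eps^5)\cdot(\mov(\OFF)+n^2)$.
\item[(c)] $\ALG\le O(r)\cdot\acc(\OFF)+O(r^2)\cdot(\mov(\OFF)+n^2)$, where \ALG
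  is deterministic.
\end{enumerate}
\end{theorem}

\begin{proof}
We apply Theorem~\ref{thm:round} to \PAD and use Lemma~\ref{lem:pad}.

For (a) and (b), let $\theta=\delta^4/\Lambda^2$, with $\lambda$ and $\Lambda$
as in Section~\ref{sec:fr}. Then
\[
  \E[\ALG]\le(\lambda^2+O(\delta))(1+7\delta)\,S
  +O(\Lambda^2/\delta^2)\cdot(3\theta/\delta)\,S+n^2
  =(\lambda^2+O(\delta))\,S+n^2 ,
\]
and $\Gamma=O(\Lambda^2\delta^{-4}\log^2(1/\delta))$. Both claims follow for a
sufficiently small $\delta=\Theta(\eps)$.

For (c), let $\delta=1/100$ and $\theta=\delta^2/r$. Then $\Gamma=O(r)$ and
$\ALG\le O(r)\cdot S+O(rn^2)$.
\end{proof}

\section{Lower Bounds}
\label{sec:lower}

For $r=1$, an access coefficient below $\lambda_1^2=1$ is impossible, as one
element may be requested forever. We therefore assume $r\ge2$.

Both constructions generate a random input made of independent \emph{epochs}. We
bound the expected cost per epoch of every deterministic online algorithm, from
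any starting list. By conditioning on random bits, these bounds extend to
randomized algorithms. As the number of epochs grows, the additive term $\xi$
and the cost of the very first request become negligible. So it suffices to
compare costs per epoch, and we may let \OFF reorder just before a request.

\subsection{Planted covers}

A \emph{gadget} has integer parameters $\beta,T\ge1$. Let
$P=H_1\oplus\dots\oplus H_T$, where each $H_j$ is a copy of $\Z_r^\beta$, and
let $h=|P|=r^{\beta T}$. The gadget consists of the $rh$ elements of
$P\times\Z_r$. We draw a uniformly random linear form $c\colon P\to\Z_r$. The
\emph{planted cover} is the set $X=\{(v,c(v)):v\in P\}$ of size $h$.

The gadget supports $T$ rounds. In round $j$, it is partitioned into
\emph{blocks} $Q=(v+H_j)\times\Z_r$, with a fixed representative $v$ for each.
Every block is partitioned into $r$ \emph{classes}
\[
  Q_g=\{(v+u,\ g+c(u)):u\in H_j\},\qquad g\in\Z_r .
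\]
A \emph{round-$j$ set} consists of one element from each class of one block. It
has size $r$, and it meets $X$ because $Q_{c(v)}\subseteq X$. The family of
round-$j$ sets depends only on the restriction of $c$ to $H_j$, and these
restrictions are independent.

For a subset $A$ of the gadget, let $p_Q=|A\cap Q|/|Q|$ and
$p_{Q,g}=|A\cap Q_g|/|Q_g|$. A set chosen before round $j$ is spread almost
evenly over the classes of this round.

\begin{lemma}
\label{lem:even}
For every $\eta>0$, there is $\beta$ depending only on $r$ and $\eta$ with the
following property. For every fixed set $A$ and every block $Q$ of round $j$, we
have $\E\sum_g|p_{Q,g}-p_Q|\le\eta$. The expectation is over the restriction of
$c$ to $H_j$.
\end{lemma}

\begin{proof}
The difference $p_{Q,g}-p_Q$ is the average over $u\in H_j$ of
\[
  \zeta_u=\mathbf 1[(v+u,g+c(u))\in A]-\frac{|A\cap(\{v+u\}\times\Z_r)|}{r}
  \in[-1,1].
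\]
Suppose that $(u_i,u'_i)=(1,0)$ in some coordinate $i$ and $(u_i,u'_i)=(0,1)$ in
another. Then $(c(u),c(u'))$ is uniform in $\Z_r^2$, so
$\E[\zeta_u\zeta_{u'}]=0$. This covers all pairs $(u,u')$ except for a fraction
of at most $2(1-r^{-2})^\beta$. Hence
$\E[(p_{Q,g}-p_Q)^2]\le2(1-r^{-2})^\beta$, which tends to zero as $\beta$ grows.
\end{proof}

\subsection{Access coefficient}

Here the rounds are so short that adapting to a single round does not pay off.

\begin{theorem}
\label{thm:lower-a}
For all $r\ge2$ and $\eps\in(0,1)$, there is $\gamma>0$ such that, for all
sufficiently large $n$, every $(\lambda_r^2-\eps,b)$-competitive randomized
algorithm has $b\ge\gamma\log n$.
\end{theorem}

\begin{proof}
Write $\lambda=\lambda_r$. Choose $N$ such that $\mathcal H=\sum_{i\le N}1/i$
satisfies $\eps\mathcal H\ge4r+4$. Let $W=\sum_{i\le N}i^{-2}\le2$, and take
$\beta$ from Lemma~\ref{lem:even} for $\eta=1/(2N)$. Let $T$ be the largest
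integer with $Nrh\le n$. For fixed $r$ and $\eps$, it is of order $\log n$. The
first $Nrh$ elements of $\pi_0$ form $N$ disjoint gadgets.

An epoch draws new independent linear forms and has $T$ rounds. Round $j$ has
$\lfloor h/2\rfloor$ requests, generated independently. Each selects gadget $i$
with probability $i^{-2}/W$ and takes a uniformly random round-$j$ set of this
gadget.

\emph{Offline cost.} At the start of an epoch, \OFF puts the planted covers of
gadgets $1,\dots,N$ at the front, in this order. It permutes only the first
$Nrh$ positions, so it pays at most $(Nrh)^2$. A request in gadget $i$ then
costs at most $ih$. The expected cost per request is at most $h\mathcal H/W$.

\emph{Reordering within a round does not help.} Let $\pi$ be the list of \ALG
when a round starts, and let $\pi'$ be its list just before some request $R$ of
this round. Given the linear forms and the earlier requests, each element lies
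in $R$ with probability at most $1/h$. So the expected saving from using $\pi'$
instead of $\pi$ is at most $\sum_e|\pi(e)-\pi'(e)|/h$. This is at most $2/h$
times the number of swaps made so far in the round. As there are at most $h/2$
requests, the expected total saving is at most the expected reordering cost. We
may thus assume that \ALG serves the whole round with $\pi$, which is
independent of the restrictions used in this round.

\emph{Cost of a fixed list.} Let $f(s)=(1-s/r)^r$, which is convex on $[0,r]$.
Suppose that a prefix of $\pi$ contains $s_ih$ elements of gadget $i$. A random
set from block $Q$ avoids the prefix with probability
\[
  \prod_g(1-p_{Q,g})\ge(1-p_Q)^r-\sum_g|p_{Q,g}-p_Q| .
\]
By Lemma~\ref{lem:even} and convexity, a request in gadget $i$ avoids the prefix
with probability at least $f(s_i)-\eta$.

Let $k\le N$ be a positive integer, and suppose that the prefix has length at
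most $\lambda kh$. Then $\sum_is_i\le\lambda k$. For $i\le k$, let
$v_i=(i/k)^{2/(r-1)}$. The tangents to $f$ at $r(1-v_i)$ and at $0$ give
\[
  \frac{f(s_i)}{i^2}\ge\frac{r-(r-1)v_i-s_i}{k^2}\quad(i\le k),
  \qquad
  \frac{f(s_i)}{i^2}\ge\frac1{i^2}-\frac{s_i}{k^2}\quad(i>k).
\]
Comparison with integrals shows that $\sum_{i\le k}v_i\le k\frac{r-1}{r+1}+1$
and $\sum_{k<i\le N}i^{-2}\ge\frac1k-\frac1{k^2}-\frac1N$. Since
$r-\frac{(r-1)^2}{r+1}=2\lambda-1$, we obtain
\[
  \sum_{i\le N}\frac{f(s_i)-\eta}{i^2}
  \ge\frac{(2\lambda-1)k-(r-1)-\lambda k}{k^2}+\frac1k-\frac1{k^2}-\frac2N
  =\frac\lambda k-\frac r{k^2}-\frac2N .
\]
The expected access cost is the integral over $y\ge0$ of the probability that
the request avoids the first $\lfloor y\rfloor$ elements. Splitting
$[0,\lambda Nh)$ into $N$ equal intervals shows that it is at least
\[
  \frac{\lambda h}{W}\sum_{k\le N}
  \Bigl(\frac\lambda k-\frac r{k^2}-\frac2N\Bigr)
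  \ge\frac hW\bigl(\lambda^2\mathcal H-\lambda(2r+2)\bigr)
  =\frac hW\,(\lambda^2\mathcal H-4r).
\]

\emph{Comparison.} Per request, this exceeds $(\lambda^2-\eps)\,h\mathcal H/W$
by at least $4h/W\ge2h$. Therefore
$T\lfloor h/2\rfloor\cdot2h\le b\,(Nrh)^2$, and so $b\ge T/(2N^2r^2)$.
\end{proof}

\subsection{Reordering coefficient}

Here the rounds are long, and the input cycles through many gadgets. The online
algorithm has to use $\Omega(r)$ times as many elements as \OFF, which also puts
them $\Omega(r)$ times deeper in its list.

\begin{theorem}
\label{thm:lower-b}
For all $r\ge2$ and $a\ge0$, and all sufficiently large $n$, every
$(a,b)$-competitive randomized algorithm has $b\ge r^2/17$.
\end{theorem}

\begin{proof}
Let $T=r^2$, and take $\beta$ from Lemma~\ref{lem:even} for $\eta=1/8$. Then $h$
depends only on $r$. The first elements of $\pi_0$ form
$N=\lfloor n/(rh)\rfloor$ disjoint gadgets.

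An epoch draws new independent linear forms and makes $r$ \emph{passes}. A pass
visits every gadget once. A \emph{visit} plays the next $r$ rounds of the
gadget, and round $j$ requests all round-$j$ sets in lexicographic order. The
number $M$ of requests in a visit depends only on $r$.

\emph{Offline cost.} At the start of an epoch, \OFF collects all planted covers
in the first $Nh$ positions, paying at most $Nh\cdot Nrh$. Before each visit, it
brings the relevant cover to the front, paying at most $h\cdot Nh$. Per epoch,
its reordering cost is at most $2rN^2h^2$, and its access cost is at most
$rNMh$.

\emph{Online cost.} Say that \ALG \emph{uses} the earliest element of each
request. Let $A$ be the set of elements used in the current visit before round
$j$. It is independent of the restriction of $c$ to $H_j$.

During round $j$, \ALG uses an entire class of each block, since otherwise some
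round-$j$ set would contain no used element. So a block $Q$ contributes at least
$r^\beta(1-\max_gp_{Q,g})$ used elements outside $A$. By Lemma~\ref{lem:even},
the expected total is at least $h\,(7/8-|A|/(rh))$.

Let $q_k$ be the expected fraction of the gadget used in the first $k$ rounds of
the visit. We have shown that $q_{k+1}\ge q_k+(7/8-q_k)/r$. Thus
$q_r\ge\frac78\bigl(1-(1-1/r)^r\bigr)\ge1/2$. The number $Y$ of distinct
elements used in a pass therefore satisfies $\E[Y]\ge Nrh/2$.

To each such element, charge the access cost of its first use in the pass and
the swaps that moved it forward earlier in the pass. No cost is charged twice.
Each charge is at least the position of the element at the start of the pass,
and these positions are distinct. So the pass costs at least $Y^2/2$, which is
at least $(Nrh)^2/8$ in expectation.

\emph{Comparison.} We obtain $r\,(Nrh)^2/8\le a\cdot rNMh+b\cdot2rN^2h^2$, that
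is, $b\ge r^2/16-aM/(2Nh)$. The last term tends to zero as $n$ grows.
\end{proof}

\section{Conclusions}

Among guarantees for online Min-Sum Set Cover that do not depend on the list
length, the infimum of the access coefficient is exactly $(2r/(r+1))^2$, and the
best reordering coefficient is $\Theta(r^2)$. For every fixed $\eps$, one
polynomial-time algorithm comes within $\eps$ of the first value and attains the
order of the second.

We did not optimize the factor $\eps^{-5}$, and the right dependence on $\eps$
remains open. It is also open how fast $b$ must grow with $n$ when
$a<\lambda_r^2$, where Theorem~\ref{thm:lower-a} gives only a logarithmic bound.

\end{document}
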